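# Voltage-Differential Covariance: Minimax Recovery of Threshold Synapses from Shuffled Frames of a Noisy, Nonstationary, Mostly Hidden Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential covariance (Lin et al., 2017) reduces false connections by correlating one neuron's voltage with the time derivative of another's. It needs fast sampling, and it cannot distinguish excitation in one direction from inhibition in the other. We move the derivative from time to voltage. The resulting estimator uses only two neurons and ignores the order of the recorded frames.

We prove that it isolates the direct synapse, with its direction and sign. The network may have Hodgkin–Huxley currents, loops, strong coupling, shared noise, unknown monotone readouts and any number of hidden neurons. Neither a steady state nor mixing is assumed. The presynaptic neuron must have some private white noise, smooth intrinsic currents, and undelayed outputs with a sharp threshold. Readouts must be smooth, instantaneous and noise-free. Inputs and fan-out must obey moment and continuity bounds.

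From $n$ frames with a fixed minimum spacing, an activity-weighted synaptic strength is estimated with error of order $n^{-1/9}$ for threshold-linear synapses and $n^{-1/11}$ for synapses with first-order kinetics. The constants do not depend on the size of the network. Both exponents are optimal in this class, which allows arbitrarily fast hidden neurons.

## 1 Introduction

Two neurons can be correlated because they are connected, because they share an input, or because other neurons relay a signal between them (Stevenson et al., 2008). These cases are hardest to separate when the circuit is strongly recurrent and mostly unrecorded (Das and Fiete, 2020).

Lin et al. (2017) approached the problem through the covariance between voltages and their time derivatives. Their analysis concerns weakly coupled passive networks without loops. They treat hidden inputs by a sparse plus low-rank decomposition and Hodgkin–Huxley networks by simulation. They leave open how to handle an unknown nonlinear readout.

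Most related methods also depend on timing. Jalali and Sanghavi (2012) learn linear dynamics with few latent variables from a trajectory. Zhang et al. (2019) and Tyloo et al. (2021) infer the coupling between two measured nodes from short-time correlations, while the other nodes stay hidden.

Methods that use no timing usually rely on a steady state. Examples include asymmetric Ising models (Dettmer et al., 2016), linear diffusions (Dettling et al., 2023), nonlinear diffusions (Lorch et al., 2024; Schwank and Drton, 2026) and partly specified reaction networks (Wittenstein et al., 2021). The closest results with latent confounders are those of van Seeventer and Salehkaleybar (2026) and Garcez Vicente and Salehkaleybar (2026). They identify signs or coefficients in stationary linear systems whose graph is known, the latter by using instruments. We know of no published finite-sample guarantee for unordered frames with a hidden network of unknown size and wiring.

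Here we give such a guarantee, without a steady state, and determine its optimal rate. We view the mean postsynaptic voltage as a function of the presynaptic voltage. A synapse with a sharp threshold puts a jump into a high derivative of this function. Every indirect route passes through further dynamics, during which the presynaptic neuron's private noise blurs the threshold. Indirect contributions are therefore smoother by at least one derivative. This holds frame by frame, conditionally on the past. It requires undelayed presynaptic outputs, smooth intrinsic currents and readouts, and the bounds of section 2.2.

The use of thresholds to remove confounding comes from regression discontinuity and kink designs (Card et al., 2015). Lansdell and Kording (2023) applied that idea to the spike threshold. In those designs the treatment acts on the outcome at once, and smoothness of the confounding is assumed. Here the outcome integrates its input inside a feedback network, and the smoothness has to be proved. We prove it by Fourier estimates on a nonlinear filter, in the spirit of Pardoux (1979). Kernel estimation of jumps in derivatives is also classical (Müller, 1992).

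Section 2 defines the model and the estimator. Section 3 states the results, and section 4 discusses their scope. The proofs are in the appendices.

## 2 Methods

### 2.1 Models

#### 2.1.1 Network model

There are $N$ neurons. Neuron $l$ has voltage $V_l$, gating variables $m_l$ and synaptic output $s_l$:

$$
dV_l=\Big[f_l(V_l,m_l)+I_l(t)+\sum_{l'\ne l}g_{ll'}(V_l)\,s_{l'}\Big]dt+dB_l,\qquad \dot m_l=G_l(V_l,m_l).\tag{1}
$$

Here $f_l$ is the intrinsic current and $I_l$ is a stimulus. The coupling $g_{ll'}$ is constant for a current-based synapse. It is a conductance times a driving force for a conductance-based one. The noise $B$ is a Brownian motion for a filtration $(\mathcal F_t)$, with an unknown positive definite covariance $Q$ per unit time. The results apply to any weak solution.

Fix a postsynaptic neuron $i$ and a presynaptic neuron $j$. Write

$$
X=V_j,\quad Y=V_i,\quad Z=(V_l)_{l\ne j},\quad m=m_j,\quad G=G_j,\quad s=s_j,\quad \sigma^2=Q_{jj}.
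$$

#### 2.1.2 Synapse models

We treat two types of output. The kinetic type is a first-order scheme of the kind described by Destexhe et al. (1994).

| Type | Output | Example | Order $k$ | Measure $\mu$ | Factor $\omega$ |
|---|---|---|---|---|---|
| Graded | $s=\phi(X)$ | $\phi(x)=(x-\theta)_+$ | 4 | $\phi''$ | $1$ |
| Kinetic | $\dot s=\phi(X)(1-s)-\lambda s$ | $\phi(x)=\mathbf 1_{x>\theta}$ | 5 | $\phi'$ | $1-s$ |

Derivatives of $\phi$ are taken in the sense of distributions. The type is known to the experimenter, but $\phi$ need not be.

#### 2.1.3 Recording model

Frames are taken at deterministic times $t_1<\dots<t_n$, at least one time unit apart. Frame $r$ contains $R_i(V_i(t_r))$ and $R_j(V_j(t_r))$, where the readouts $R_i$ and $R_j$ are unknown.

The model has to hold only on the *windows* $[t_r-1,t_r]$. Anything may happen between windows, so one long recording and separate trials are both covered. The stimulus on a window is measurable at the start of that window.

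Units are arbitrary, although the constants depend on them. We choose voltage units so that the range of interest is $[-1,1]$, and we put $J=[-2,2]$.

### 2.2 Assumptions

Shift a window to $[0,1]$, and let $\mathcal G_t=\mathcal F_0\vee\sigma(Z_u:u\le t)$. Eq. 1 then takes the form

$$
dX=b(t,X,m)\,dt+dB_j,\qquad dZ=(\beta_t+c_t\,s)\,dt+dB_Z .\tag{2}
$$

The vectors $\beta_t,c_t$ and the random function $b(t,\cdot,\cdot)$ are progressively measurable for $(\mathcal G_t)$. In Eq. 1, $c_{t,l}=g_{lj}(V_l(t))$.

The proofs use only Eq. 2. The rest of the network may therefore have other dynamics, including delays and plasticity. We assume that all drifts are square integrable in time and probability.

Fix $\Lambda\ge1$. For a random variable $U$ and a number $a$, write

$$
U\prec a\quad\text{if}\quad \|U\|_{L^p}\le Cp^{C}a\ \text{ for all }p\ge2 .
$$

In the assumptions, $C=\Lambda$. In the conclusions, $C$ depends only on $\Lambda$ and on the kernel chosen below. By Markov's inequality, $U\prec a$ implies $|U|\le C'a\log^C(e/\delta)$ with probability at least $1-\delta$.

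A process $F$ is *regular* if $|F_t|\prec1$ and $|F_t-F_u|\prec|t-u|^{1/2}$. On every window we assume the following.

* **(A1) Private noise.** $Q_{ii},Q_{jj}\le\Lambda$, and $\sigma_0^2:=Q_{jj}-Q_{jZ}Q_{ZZ}^{-1}Q_{Zj}\ge1/\Lambda$.
* **(A2) Presynaptic neuron.**
  * There are at most $\Lambda$ gates, each with values in $[0,1]$.
  * Both $b$ and $G$ are polynomials in $m$ of degree at most $\Lambda$.
  * The coefficients of $G$ have $C^5(J)$ norm at most $\Lambda$. Those of $b$ are regular processes in the $C^5(J)$ norm.
  * The total variation of $\mu$ on $J$ is at most $\Lambda$.
  * For a graded output, $|\phi|,|\phi'|\le\Lambda$ on $J$. For a kinetic output, $0\le\phi,\lambda\le\Lambda$ and $0\le s\le1$.
* **(A3) Fan-out.** $|Q_{ZZ}^{-1/2}c_t|\prec1$ in the Euclidean norm, and $s_t\prec1$.
* **(A4) Postsynaptic neuron.** $\beta_{t,i}\prec1$, and $Y_t$ and $c_{t,i}$ are regular.
* **(A5) Readouts.** Both are increasing on $\mathbb R$. The readout $R_i$ is $C^2$, with $|R_i(0)|,|R_i'|,|R_i''|\le\Lambda$. The readout $R_j$ has $C^7(J)$ norm at most $\Lambda$, and $R_j'\ge1/\Lambda$ on $J$.

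None of these is a smallness condition. Appendix C verifies (A1)–(A4), uniformly in $N$, for conductance-based networks with bounded parameters and bounded total synaptic weights.

### 2.3 Voltage-differential covariance

#### 2.3.1 Step 1: differentiate in voltage

Fix a smooth kernel $K$ supported in $[-1,1]$, with

$$
K(0)=1,\qquad -\tfrac12\le K\le1,\qquad \int K=0 .
$$

One example is $\frac32K_0(3z)-\frac12K_0(z)$, where $K_0$ is a symmetric unimodal bump of height 1. For a bandwidth $h$ and a readout level $y$, define

$$
\Delta_{ij}(y)=-\frac1{nh^k}\sum_{r=1}^nR_i\big(V_i(t_r)\big)\,K^{(k)}\!\left(\frac{R_j(V_j(t_r))-y}{h}\right).\tag{3}
$$

This is an uncentered covariance between the postsynaptic signal and a differentiated bump function of the presynaptic signal. Permuting the frames does not change it.

#### 2.3.2 Step 2: scan for the threshold

Suppose we know only an interval inside $R_j([-1,1])$ that contains the readout of the threshold. Place a grid in this interval, with a grid point within $h/(8\sup|K'|)$ of each of its points.

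Given a resolution $\varepsilon$, find the grid point that maximizes $|\Delta_{ij}|$. If the maximum exceeds $\varepsilon/2$, report a synapse $j\to i$ with the sign of $\Delta_{ij}$ at that point.

### 2.4 Performance quantification

A synapse can be seen only to the extent that the presynaptic neuron visits its threshold. With all variables evaluated at $t_r$, define

$$
v_r(x)\,dx=E\big[\,c_{t_r,i}\,R_i'(Y)\,\omega\,;\ X\in dx\ \big|\ \mathcal F_{t_r-1}\big],\qquad \bar v=\frac1n\sum_r v_r .
$$

Lemma 1 shows that these densities exist and are continuously differentiable on $(-2,2)$.

The output has a *sharp threshold* at $\theta\in[-1,1]$ if, on $J$, the measure $\mu$ is an atom $\mu_0\delta_\theta$ with $\mu_0>0$ plus a density bounded by $\Lambda$. Both examples in the table are of this kind. The *effective strength* of the synapse is then

$$
S_{ij}=\mu_0\Big(\frac2{\sigma^2}\Big)^{k-3}\frac{\bar v(\theta)}{R_j'(\theta)^k}.\tag{4}
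$$

Thus $S_{ij}$ is a nonnegatively weighted average of $g_{ij}(V_i)$, up to a nonnegative scale factor. It vanishes when there is no synapse $j\to i$. Its sign tells whether the synapse depolarizes or hyperpolarizes on average.

## 3 Results

### 3.1 All three types of false connections are removed

Lin et al. (2017) distinguish false connections caused by a recorded common input, by a chain, and by a hidden common input. In the next theorem all three are confined to an error of order $h$. So are the effects of shared noise and of the reverse synapse $i\to j$.

**Theorem 1.** Assume (A1)–(A5). For $1/n\le h\le1/(2\Lambda)$ and $y\in R_j([-1,1])$,

$$
\Delta_{ij}(y)-\Big(\frac2{\sigma^2}\Big)^{k-3}\int_J K\!\left(\frac{R_j(x)-y}h\right)\frac{\bar v(x)}{R_j'(x)^k}\,\mu(dx)\ \prec\ h+\frac1{\sqrt{nh^{2k-1}}}.
$$

The bound involves neither $N$ nor a mixing time.

### 3.2 Direction, sign and strength are recovered

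**Theorem 2.** Assume (A1)–(A5) and a sharp threshold.

(a) For $h$ and $y$ as in Theorem 1,

$$
\Delta_{ij}(y)-S_{ij}\,K\!\left(\frac{R_j(\theta)-y}h\right)\prec h+\frac1{\sqrt{nh^{2k-1}}}.
$$

In particular, for $n\ge(2\Lambda)^{2k+1}$ and $h=n^{-1/(2k+1)}$,

$$
\Delta_{ij}(R_j(\theta))-S_{ij}\prec n^{-1/(2k+1)} .
$$

(b) Suppose also that $s=(X-\theta)_+$, that $g_{ij}\equiv W$, and that the readouts are the identity. With the same choice of $n$ and $h$, put $\hat p=\#\{r:|X(t_r)-\theta|\le h\}/(2nh)$. Then

$$
\Delta_{ij}(\theta)-\frac{2W}{\sigma^2}\,\hat p\prec n^{-1/9}.
$$

(c) Let $N_0\ge2$ recorded neurons have outputs of the same type. Suppose that every ordered pair satisfies the assumptions and that the intervals of Step 2 are known. For $\varepsilon,\delta\in(0,1)$, put

$$
L=\log\frac{eN_0}{\varepsilon\delta},\qquad h=\frac{\varepsilon}{C_1L^{C_1}},
$$

where $C_1$ is a large constant that depends only on $\Lambda$ and $K$. If $n\ge h^{-(2k+1)}$, then the following holds with probability at least $1-\delta$. Step 2 reports no absent synapse, and it reports every synapse with $|S_{ij}|\ge\varepsilon$, with the sign of $S_{ij}$.

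So $\varepsilon^{-(2k+1)}$ shuffled frames, times a power of a logarithm, give the signed and directed wiring among the recorded neurons at resolution $\varepsilon$. The two directions of a reciprocal pair are estimated separately.

### 3.3 No method achieves a better exponent

**Theorem 3.** For each output type there are absolute constants $\Lambda$ and $c>0$ with the following property. For every sufficiently small $\varepsilon$ there are two five-neuron networks that satisfy (A1)–(A5), with identity readouts and a sharp threshold at 0. One has $g_{ij}\equiv0$, and the other has $g_{ij}\equiv\varepsilon$. Given $n\le c\,\varepsilon^{-(2k+1)}$ frames of neurons $i$ and $j$ from independent trials, every test errs with probability at least $1/4$ on one of the two networks.

In the second network, $S_{ij}/\varepsilon$ is an average of independent positive variables whose common law does not depend on $\varepsilon$. Hence $n^{-1/9}$ and $n^{-1/11}$ are the minimax rates for $S_{ij}$ under (A1)–(A5) with a known sharp threshold level, for every sufficiently large $\Lambda$.

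The hard case is a synapse whose effect is cancelled through three hidden neurons with time constants of order $\varepsilon^2$.

## 4 Discussion

### 4.1 Generalizability and applicability

Under (A1)–(A5), unordered frames of two neurons suffice to separate a threshold synapse from everything else in the circuit. Each frame contributes a martingale increment, so multistability, slow modes and changing stimuli do no harm as long as the assumed bounds persist. Firing rates need not saturate.

Some nonlinearity is necessary. Appendix A.1 gives a passive pair whose frames have the same law after its synapse is reversed.

A steep but smooth threshold is covered at finite resolution. Suppose that $\mu\ge0$ has mass $\mu_0$ on $J$ and that $\int_J|x-\theta|\,\mu(dx)\le d$. The integrand in Theorem 1 has Lipschitz constant $\prec1/h$. The first bound of Theorem 2(a) then holds with an additional error $d/h$.

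### 4.2 Caveats and future directions

The rates are slow. We have not evaluated the constants or tested the estimator on data. Theorem 3 uses fast hidden neurons, so better exponents may be possible when all time constants are bounded below.

The readouts must be instantaneous and noise-free. This settles the unknown transfer function only for memoryless sensors, and a slow calcium indicator is not covered.

Delays in the outputs of neuron $j$ are not covered. Neither are resets, or autapses that make its own drift nonsmooth at threshold. For a fixed smooth release function we do not claim consistency.

## Appendix A: Voltage-differential covariance derivations

### A.1 A 2-neuron network

Let $W_1,W_2$ be independent standard Brownian motions, and consider the stationary pair

$$
dX=-X\,dt+\sqrt2\,dW_1,\qquad dY=(-Y+W\phi(X))\,dt+dW_2 .
$$

Since $X$ is reversible,

$$
\psi(x):=E[Y\mid X=x]=W\int_0^\infty e^{-t}E[\phi(X_t)\mid X_0=x]\,dt .
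$$

Hence $\psi''-x\psi'-\psi=-W\phi$. For $\phi(x)=x_+$, the third derivative of $\psi$ jumps by $-W$ at 0. Eq. 3 measures this jump.

For $\phi(x)=x$ and $W=1$, the pair is Gaussian with unit variances and covariance $1/2$. Its law is symmetric in $X$ and $Y$, so independent frames cannot reveal the direction.

### A.2 Notation and three tools

We work on one window and use regular conditional laws. Write

$$
E_0=E[\,\cdot\mid\mathcal F_0],\qquad \pi_t=E[\,\cdot\mid\mathcal G_t].
$$

Inside these expectations, functions of $(x,m,s)$ are evaluated at $(X_t,m_t,s_t)$. Put $e_\xi=e^{\mathrm i\xi x}$, $\hat f(\xi)=\int fe_\xi\,dx$ and $\langle\xi\rangle=1+|\xi|$. The symbol $O(a)$ denotes a quantity $\prec a$.

The relation $\prec$ is preserved by products, conditional expectations and integration over parameters. This follows from the inequalities of Hölder, Jensen and Minkowski. If $|\kappa_t|\prec a_t$ and $\nu$ is a standard Brownian motion of any dimension, the Burkholder–Davis–Gundy inequality gives $\int\kappa\cdot d\nu\prec(\int a_t^2\,dt)^{1/2}$.

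A *cutoff* is a deterministic polynomial in $m$, and in the kinetic case also in $s$, whose coefficients are smooth functions of $x$ with compact support in $(-2,2)$. It is *plain* if it does not involve $s$. Define

$$
a^\chi_t(\xi)=\pi_t(\chi e_\xi).
$$

Each bound below is asserted for every $t_0>0$, uniformly over $t\in[t_0,1]$. Its constant may depend on $t_0$ and on the cutoff. The bounds are trivial for bounded $\xi$, so we take $|\xi|$ large.

By Itô's formula, the drift of $\chi e_\xi$ has conditional mean $-\frac12\sigma^2\xi^2a^\chi+\alpha^\chi$, where

$$
\alpha^\chi=\pi_t\Big(\big[\mathrm i\xi(\sigma^2\chi_x+b\chi)+\tfrac12\sigma^2\chi_{xx}+b\chi_x+G\cdot\chi_m-\lambda s\chi_s+\phi\,(1-s)\chi_s\big]e_\xi\Big).\tag{5}
$$

We call the last summand the *release term*. Both terms with $\chi_s$ are absent for plain cutoffs.

**Filtering.** We use the theorem of Fujisaki, Kallianpur and Kunita (1972) in the following form. Let an observation satisfy $d\tilde Z=H\,dt+d\tilde B$, with $\tilde B$ a standard Brownian motion. Let a bounded process satisfy $d\zeta=A\,dt+dM$, where $M$ is a square-integrable martingale and $d\langle M,\tilde B\rangle=D\,dt$. If $H$ and $A$ are square integrable, the conditional expectations given the observation satisfy

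$$
d\pi(\zeta)=\pi(A)\,dt+\big[\pi(\zeta H)-\pi(\zeta)\pi(H)+\pi(D)\big]\cdot d\nu ,
$$

where $\nu$ is a standard Brownian motion for the observation filtration.

Apply this, conditionally on $\mathcal F_0$, with $\tilde Z=Q_{ZZ}^{-1/2}(Z-Z_0)$. The term $\beta_t$ is $\mathcal G_t$-measurable and cancels. Put $\rho=Q_{ZZ}^{-1/2}Q_{Zj}$, so that $|\rho|^2=\sigma^2-\sigma_0^2$. We obtain

$$
da^\chi=\big(-\tfrac12\sigma^2\xi^2a^\chi+\alpha^\chi\big)dt+\big(\mathrm i\xi\rho\,a^\chi+\kappa^\chi\big)\cdot d\nu,\tag{6}
$$

where

$$
\kappa^\chi=Q_{ZZ}^{-1/2}c_t\,\big[\pi_t(s\chi e_\xi)-\pi_t(s)\,a^\chi\big]+\rho\,a^{\chi_x}.
$$

**Multiplication.** Let $f$ be a $\mathcal G_t$-measurable function of $x$. Let $\tilde\chi(x)$ be a cutoff equal to 1 on the support of $\chi$. Whenever one of the two factors below is integrable,

$$
\pi_t(f\chi e_\xi)=\frac1{2\pi}\int\widehat{\tilde\chi f}(\zeta)\,a^\chi_t(\xi-\zeta)\,d\zeta .\tag{7}
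$$

Integration by parts and (A2) give $\widehat{\tilde\chi f}(\zeta)\prec\langle\zeta\rangle^{-\gamma}$ in three cases:

* $\gamma=5$ for the coefficients of $b$ and $G$;
* $\gamma=2$ for a graded $\phi$;
* $\gamma=1$ for a kinetic $\phi$.

We combine Eq. 7 with the elementary inequality

$$
\int\langle\zeta\rangle^{-\gamma}\langle\xi-\zeta\rangle^{-\gamma'}d\zeta\le C\langle\xi\rangle^{-\min(\gamma,\gamma')},\qquad \gamma,\gamma'\ge0,\quad \max(\gamma,\gamma')>1.\tag{8}
$$

**Relaxation.** Suppose that $z_t\prec1$ and

$$
\dot z=-\tfrac12\sigma^2\xi^2z+P_t,\qquad P_t=P^*+O\big(A+A'\sqrt{1-t}\big),
$$

where $P^*\prec1$ does not depend on $t$ and $A\ge|\xi|^{-5}$. Solve the equation from time $t_0/2$, and use $\sqrt{1-u}\le\sqrt{1-t}+\sqrt{t-u}$. The transient is exponentially small in $\xi^2$, so

$$
\tfrac12\sigma^2\xi^2z_t=P^*+O\big(A+A'|\xi|^{-1}+A'\sqrt{1-t}\big).\tag{9}
$$

### A.3 Indirect routes are smoother than the direct synapse

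**Lemma 1.** For every cutoff, $a^\chi\prec\langle\xi\rangle^{-3}$ and $\alpha^\chi\prec\langle\xi\rangle^{-1}$. For every plain cutoff, $a^\chi\prec\langle\xi\rangle^{1-k}$ and $\alpha^\chi\prec\langle\xi\rangle^{2-k}$.

**Proof.** Let $\mathcal E_t=\exp(\frac12\sigma_0^2\xi^2t-\mathrm i\xi\rho\cdot\nu_t)$. Eq. 6 and Itô's product rule give

$$
d(\mathcal E a^\chi)=\mathcal E\,\big[(\alpha^\chi-\mathrm i\xi\rho\cdot\kappa^\chi)\,dt+\kappa^\chi\cdot d\nu\big].
$$

The modulus $|\mathcal E_t|$ is deterministic, and $\sigma_0^2\ge1/\Lambda$. Integrate from $t_0/2$ and divide by $\mathcal E_t$. The time integral gains a factor $\xi^{-2}$, and the stochastic integral gains $|\xi|^{-1}$. Thus

$$
\alpha^\chi\prec\langle\xi\rangle^{1-\gamma}\ \text{ and }\ \kappa^\chi\prec\langle\xi\rangle^{-\gamma}\quad\Longrightarrow\quad a^\chi\prec\langle\xi\rangle^{-\gamma-1}.\tag{10}
$$

Suppose that $a^\chi\prec\langle\xi\rangle^{-\gamma}$ for all cutoffs, where $\gamma\in\{0,1,2\}$. This is trivially true for $\gamma=0$. We check the hypotheses of Eq. 10.

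* By Eqs. 7 and 8, all terms of Eq. 5 other than the release term are $\prec\langle\xi\rangle^{1-\gamma}$.
* The release term is bounded, which suffices when $\gamma\le1$. When $\gamma=2$, it is $\prec\langle\xi\rangle^{-1}$ by Eqs. 7 and 8.
* We have $\pi_t(s\chi e_\xi)\prec\langle\xi\rangle^{-\gamma}$. In the graded case this follows from Eqs. 7 and 8. In the kinetic case $s\chi$ is itself a cutoff. By (A3), $\kappa^\chi\prec\langle\xi\rangle^{-\gamma}$.

Three applications of Eq. 10 give $a^\chi\prec\langle\xi\rangle^{-3}$. The step $\gamma=2$ also gave $\alpha^\chi\prec\langle\xi\rangle^{-1}$.

In the kinetic case a plain cutoff has no release term. Eq. 10 then applies once more with $\gamma=3$ and gives $a^\chi\prec\langle\xi\rangle^{-4}$. So $a^\chi\prec\langle\xi\rangle^{1-k}$ for plain cutoffs in both cases.

Finally, $b$ and $G$ do not involve $s$. For plain $\chi$, Eq. 5 therefore involves only plain cutoffs, and Eqs. 7 and 8 give $\alpha^\chi\prec\langle\xi\rangle^{2-k}$. End of proof.

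By Fourier inversion, the law of $X_1$ given $\mathcal G_1$ has a $C^1$ density on $(-2,2)$. Its $C^1$ norm on $[-3/2,3/2]$ is $\prec1$. The same holds for $v_r$, and for the density of $X_1$ given $\mathcal F_0$.

**Lemma 2.** Let $F$ be regular and $(\mathcal G_t)$-adapted, and let $\chi$ be plain. Then

$$
E_0[F_ta^\chi_t]\prec\langle\xi\rangle^{-k},\qquad E_0[F_t\alpha^\chi_t]\prec\langle\xi\rangle^{1-k}.
$$

**Proof.** Put $\bar F_t=\xi^2\int_{t-\xi^{-2}}^tF_u\,du$. Regularity gives $F-\bar F\prec|\xi|^{-1}$ and $\dot{\bar F}\prec|\xi|$.

The process $\bar F$ has no martingale part. For any cutoff, $z_t=E_0[\bar F_ta^\chi_t]$ therefore satisfies

$$
\dot z=-\tfrac12\sigma^2\xi^2z+E_0\big[\dot{\bar F}a^\chi+\bar F\alpha^\chi\big].\tag{11}
$$

For plain $\chi$, the last term is $\prec|\xi|^{2-k}$ by Lemma 1. Eq. 9 gives $z\prec|\xi|^{-k}$. Also $E_0[(F-\bar F)a^\chi]\prec|\xi|^{-k}$. This proves the first bound.

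Now let $f_t$ be a coefficient of $b$ or $G$. The process $\langle\zeta\rangle^5F_t\,\widehat{\tilde\chi f_t}(\zeta)$ is regular and $(\mathcal G_t)$-adapted, uniformly in $\zeta$. Apply the first bound to it inside Eq. 7, and then use Eq. 8 with $k\le5$. This gives $E_0[F_tf_t\chi e_\xi]\prec\langle\xi\rangle^{-k}$ for every plain cutoff. Eq. 5 now gives the second bound. End of proof.

**Lemma 3.** For $F$ as in Lemma 2 and every cutoff,

$$
E_0[F_1a^\chi_1-F_ta^\chi_t]\prec\sqrt{1-t}\,\langle\xi\rangle^{-2}.
$$

**Proof.** Lemma 1 gives $(F_1-F_t)a_1^\chi\prec\sqrt{1-t}\,\langle\xi\rangle^{-3}$.

The remaining term is $E_0[F_t(a_1^\chi-a_t^\chi)]$. It is $\prec\langle\xi\rangle^{-3}$ by Lemma 1. By Eq. 6 and Lemma 1, it is also $\prec(1-t)\langle\xi\rangle^{-1}$. Take the geometric mean of these two bounds. End of proof.

From now on $\chi$ depends only on $x$. We set $F_t=c_{t,i}R_i'(Y_t)$, which is regular by (A4) and (A5). We write $v$ for the density $v_r$ of the current window. The direct synapse enters through

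$$
M_t=E_0[F_t\,s\,\chi e_\xi].
$$

**Lemma 4.** We have

$$
(-\mathrm i\xi)^{k-2}M_t=\Big(-\frac2{\sigma^2}\Big)^{k-4}\widehat{\chi v\mu}(\xi)+O\big(\langle\xi\rangle^{-1}+\sqrt{1-t}\big).
$$

**Proof.** Put $w=\chi v$ and $T_t=E_0[F_t\,\omega\,\phi\,\chi e_\xi]$, so that $T_1=\widehat{\phi w}$. Apply Lemma 3 to the cutoff $\omega\chi$, and then use Eqs. 7 and 8. This gives

$$
T_t-T_1\prec\sqrt{1-t}\,\langle\xi\rangle^{k-6}.\tag{12}
$$

*Case 1: graded output.* Here $M_t=T_t$, and $\hat w\prec\langle\xi\rangle^{-4}$ by Lemma 2. As distributions,

$$
(\phi w)''=w\mu+2(\phi w')'-\phi w'' .
$$

By Eq. 8, the transforms of $\phi w'$ and $\phi w''$ are $\prec\langle\xi\rangle^{-2}$. Hence $(-\mathrm i\xi)^2T_1=\widehat{w\mu}+O(\langle\xi\rangle^{-1})$. Eq. 12 completes this case.

*Case 2: kinetic output.* Here $\hat w\prec\langle\xi\rangle^{-3}$ by Lemma 1, and $(\phi w)'=w\mu+\phi w'$. Eq. 8 gives

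$$
-\mathrm i\xi\,T_1=\widehat{w\mu}+O(\langle\xi\rangle^{-1}).\tag{13}
$$

Use Eq. 11 with the cutoff $s\chi$. Its release term is $\pi_t(\phi\,\omega\,\chi e_\xi)\prec|\xi|^{-1}$. The other terms of $\alpha^{s\chi}$ are $\prec\xi^{-2}$, and so is $\dot{\bar F}a^{s\chi}$.

Since $F-\bar F\prec|\xi|^{-1}$, the forcing in Eq. 11 equals $T_t+O(\xi^{-2})$. For the same reason, $z_t=M_t+O(\xi^{-4})$. Eqs. 9 and 12 give

$$
\tfrac12\sigma^2\xi^2M_t=T_1+O\big(\xi^{-2}+|\xi|^{-1}\sqrt{1-t}\big).
$$

Multiply by $(-2/\sigma^2)(-\mathrm i\xi)$ and use Eq. 13. End of proof.

**Lemma 5.** Let $q(x)\,dx=E_0[R_i(Y_1);X_1\in dx]$. Then

$$
(-\mathrm i\xi)^k\,\widehat{\chi q}(\xi)=\Big(-\frac2{\sigma^2}\Big)^{k-3}\widehat{\chi v\mu}(\xi)+O(\langle\xi\rangle^{-1}).
$$

Moreover, $\xi^l\,\widehat{\chi q}(\xi)\prec\langle\xi\rangle^{-1}$ for $0\le l<k$.

**Proof.** The processes $R_i(Y)$ and $R_i'(Y)$ are regular and $(\mathcal G_t)$-adapted. The second statement therefore follows from Lemma 2.

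Let $z_t=E_0[R_i(Y_t)\chi e_\xi]$. Itô's formula gives

$$
\begin{aligned}
\dot z={}&-\tfrac12\sigma^2\xi^2z+M_t+E_0[R_i(Y)\alpha^\chi]\\
&+Q_{ij}E_0\big[R_i'(Y)(a^{\chi'}+\mathrm i\xi a^\chi)\big]+E_0\big[\big(\tfrac12Q_{ii}R_i''(Y)+\beta_{t,i}R_i'(Y)\big)a^\chi\big].
\end{aligned}
$$

The three expectations contain all inputs to neuron $j$, the shared noise, and all other inputs to neuron $i$. The first two are $\prec|\xi|^{1-k}$ by Lemma 2. The third has the same bound by Lemma 1.

By Lemma 4, Eq. 9 applies with $A=|\xi|^{1-k}$, $A'=|\xi|^{2-k}$ and

$$
P^*=(-\mathrm i\xi)^{2-k}(-2/\sigma^2)^{k-4}\,\widehat{\chi v\mu}.
$$

Set $t=1$ in Eq. 9 and multiply by $(-2/\sigma^2)(-\mathrm i\xi)^{k-2}$. End of proof.

### A.4 Proof of Theorem 1

*Part 1: the conditional mean of one frame.* Let $x_0=R_j^{-1}(y)$ and $u(x)=K((R_j(x)-y)/h)$. By (A5), $u$ is supported in

$$
I=[x_0-\Lambda h,\ x_0+\Lambda h]\subset[-3/2,3/2].
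$$

Fix a cutoff $\chi$ equal to 1 near $[-3/2,3/2]$. The chain rule and Leibniz's rule give

$$
h^{-k}K^{(k)}\!\left(\frac{R_j(x)-y}h\right)=\Big(\frac1{R_j'}\frac d{dx}\Big)^ku=\sum_{l=0}^k(\varrho_lu)^{(l)}.
$$

Here $\varrho_k=(R_j')^{-k}$, and each $\varrho_l$ is bounded in $C^{l+1}(J)$ by a constant depending only on $\Lambda$.

Since $\int K=0$, a change of variables gives $|\int\varrho_lu|\le Ch^2$. We also have $\int|x-x_0||\varrho_lu|\le Ch^2$ and $\int|(\varrho_lu)'|\le C$. Hence

$$
|\widehat{\varrho_lu}(\xi)|\le C\min\big(h^2\langle\xi\rangle,\ |\xi|^{-1}\big),\qquad\text{so}\qquad \int\frac{|\widehat{\varrho_lu}(\xi)|}{\langle\xi\rangle}\,d\xi\le Ch .\tag{14}
$$

Write Eq. 3 as $\frac1n\sum_r\zeta_r$. By Plancherel's theorem,

$$
E_0\zeta_r=-\sum_{l=0}^k\frac{(-1)^l}{2\pi}\int(-\mathrm i\xi)^l\,\widehat{\chi q}(\xi)\;\widehat{\varrho_lu}(-\xi)\,d\xi .
$$

Lemma 5 and Eq. 14 now give

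$$
E_0\zeta_r=\Big(\frac2{\sigma^2}\Big)^{k-3}\int\varrho_k\,u\,v_r\,d\mu+O(h).
$$

Averaging over $r$ gives the main term of the theorem, with an error $O(h)$.

*Part 2: fluctuations.* The windows do not overlap, so $d_r=\zeta_r-E[\zeta_r\mid\mathcal F_{t_r-1}]$ are martingale differences. The martingale Rosenthal inequality (Hitczenko, 1990) states that, for $p\ge2$,

$$
\Big\|\sum_rd_r\Big\|_p\le Cp\,\Big\|\sum_rE[d_r^2\mid\mathcal F_{t_r-1}]\Big\|_{p/2}^{1/2}+Cp\,\Big(\sum_r\|d_r\|_p^p\Big)^{1/p}.
$$

We have $|\zeta_r|\le Ch^{-k}|R_i(Y_1)|\,\mathbf 1_I(X_1)$. Lemma 1 gives $\pi_1(\mathbf 1_I)\prec h$. Conditioning first on $\mathcal G_1$, we obtain

$$
E_0\zeta_r^2\prec h^{1-2k},\qquad \|\zeta_r\|_p\le Cp^Ch^{-k+1/p}.
$$

Since $nh\ge1$, it follows that $\sum_rd_r\prec h^{-k}\sqrt{nh}$. Divide by $n$. End of proof.

### A.5 Proof of Theorem 2

(a) In Theorem 1, the atom of $\mu$ contributes $S_{ij}K((R_j(\theta)-y)/h)$. The bounded density contributes $O(h)$, because $u$ is supported in $I$ and $\sup_I|\bar v|\prec1$.

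(b) Let $\bar p$ be the average over $r$ of the densities of $X(t_r)$ given $\mathcal F_{t_r-1}$. Then $S_{ij}=2W\bar p(\theta)/\sigma^2$. These densities have derivatives $\prec1$. The martingale bound of A.4 therefore gives $\hat p-\bar p(\theta)\prec h+(nh)^{-1/2}$. Combine this with (a).

(c) There are at most $CN_0^2/h$ combinations of a pair and a grid point. Since $n\ge h^{-(2k+1)}$, each error in (a) is $\prec h$. By a union bound, with probability at least $1-\delta$ all errors are at most

$$
Ch\log^C\!\big(CN_0^2/(h\delta)\big).
$$

This is at most $\varepsilon/8$ when $C_1$ is large. We work on that event.

If the synapse is absent, then $S_{ij}=0$ and nothing is reported.

Suppose that $S_{ij}\ge\varepsilon$. At the grid point nearest to $R_j(\theta)$,

$$
\Delta_{ij}\ge\tfrac78S_{ij}-\tfrac\varepsilon8\ge\tfrac34S_{ij}.
$$

At every grid point,

$$
\Delta_{ij}\ge-\tfrac12S_{ij}-\tfrac\varepsilon8\ge-\tfrac58S_{ij}.
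$$

So the value of largest modulus is positive and exceeds $\varepsilon/2$. The case $S_{ij}\le-\varepsilon$ is symmetric. End of proof.

## Appendix B: Proof of Theorem 3

*Part 1: the two networks.* Let $\tau=\varepsilon^2\le1/2$ and $g\in\{0,\varepsilon\}$. In the graded case take $s=X_+$. In the kinetic case take $\dot s=\mathbf 1_{X>0}(1-s)-s$. With independent standard Brownian motions, consider the stationary solution of

$$
\begin{aligned}
dX&=-X\,dt+\sqrt2\,dW,\\
dU_l&=\tau^{-1}(-lU_l+gs)\,dt+\tau^{-1/2}dW_l,\qquad l=1,2,3,\\
dY&=\Big(-Y+gs+\sum_lw_lU_l\Big)dt+\sqrt2\,dW' .
\end{aligned}
$$

The weights $(w_1,w_2,w_3)=(-\frac12,\,8,\,-\frac{27}2)$ are chosen so that

$$
\Phi(z):=1+\sum_{l=1}^3\frac{w_l}{l+z}=\frac{z^3}{(1+z)(2+z)(3+z)} .
$$

We have $|Q_{ZZ}^{-1/2}c|^2=g^2/2+3g^2/\tau\le4$. Also $s,U_l,Y\prec1$ uniformly in $\varepsilon$, so $Y$ is regular. Thus (A1)–(A5) hold with an absolute $\Lambda$.

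The law of $(X,s)$ does not depend on $\varepsilon$, and $\omega\ge1/2$. This gives the statement about $S_{ij}/\varepsilon$ that follows the theorem.

Solving the linear equations gives $Y_0=\Gamma+D$. The variable $\Gamma$ is centered Gaussian and independent of the path of $X$. Its variance $\varsigma^2\ge1$ is the same in both networks.

If $g=0$, then $D=0$. If $g=\varepsilon$, then $D=\int_0^\infty\ell(t)s_{-t}\,dt$, where

$$
\ell(t)=\varepsilon\Big[\Phi(-\tau)e^{-t}-\sum_l\frac{w_l}{l-\tau}e^{-lt/\tau}\Big],\qquad \int_0^\infty\ell(t)e^{-zt}dt=\frac{\varepsilon\,\Phi(\tau z)}{1+z}.
$$

In particular, $\|\ell\|_1\le C\varepsilon\tau=C\varepsilon^3$.

*Part 2: the divergence of one frame.* We use the second-moment method (Ingster and Suslina, 2003). The likelihood ratio of a frame is

$$
E\big[\exp\big(yD/\varsigma^2-D^2/(2\varsigma^2)\big)\mid X_0=x\big].
$$

Square it and integrate under the network with $g=0$. The chi-square divergence is

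$$
\chi^2=E\exp(DD'/\varsigma^2)-1,
$$

where $D'$ is a conditionally independent copy of $D$ given $X_0$.

Jensen's inequality gives $E\exp\big(D^2/(4\|\ell\|_1^2)\big)\le Ee^{s_0^2/4}\le\sqrt2$. Using $e^z\le1+z+z^2e^{|z|}$, we obtain for small $\varepsilon$

$$
\chi^2\le E\big[E(D\mid X_0)^2\big]+C\varepsilon^{12}.\tag{15}
$$

*Part 3: the conditional mean.* Let $H_d$ be the orthonormal Hermite polynomials. Expand $\psi(x)=E[s_0\mid X_0=x]$ as $\sum_d\psi_dH_d(x)$. The Markov property and reversibility of $X$ give

$$
E[s_{-t}\mid X_0]=\sum_de^{-dt}\psi_dH_d(X_0).
$$

Therefore

$$
E\big[E(D\mid X_0)^2\big]=\varepsilon^2\sum_{d\ge1}\psi_d^2\,\frac{\Phi(\tau d)^2}{(1+d)^2}.\tag{16}
$$

We claim that, for $M\ge1$,

$$
\sum_{d\ge M}\psi_d^2\le CM^{5/2-k}.\tag{17}
$$

For any $f=\sum f_dH_d$, we have $E(f(X_t)-f(X_0))^2=2\sum f_d^2(1-e^{-dt})$. If this is at most $C\sqrt t$ for $t\le1$, then taking $t=1/M$ gives

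$$
\sum_{d\ge M}f_d^2\le C'M^{-1/2}.
$$

This applies to $f=\mathbf 1_{x>0}$, because $P(X_0X_t<0)=\arccos(e^{-t})/\pi\le C\sqrt t$. In the graded case $\psi'=\mathbf 1_{x>0}$, so $\sqrt d\,\psi_d=f_{d-1}$. Eq. 17 follows for $k=4$.

In the kinetic case, stationarity of $sH_d(X)$ gives $d\,\psi_d=f_d$, where now

$$
f=\mathbf 1_{x>0}(1-\psi)-\psi .
$$

Since $|f|\le1$, we have $\sum d^2\psi_d^2\le1$. Hence $E(\psi(X_t)-\psi(X_0))^2\le2t$. As $0\le\psi\le1$, this $f$ also satisfies the bound $C\sqrt t$. Eq. 17 follows for $k=5$.

For $z\ge0$ we have $0\le\Phi(z)\le\min(1,z^3)$. By Eq. 17, the block $M\le d<2M$ contributes at most

$$
C\varepsilon^2M^{1/2-k}\min\big(1,(\tau M)^6\big)
$$

to Eq. 16. Since $0<k-\frac12<6$, the sum over dyadic $M$ is at most $C\varepsilon^2\tau^{k-1/2}=C\varepsilon^{2k+1}$. Since $2k+1\le12$, Eq. 15 gives $\chi^2\le C\varepsilon^{2k+1}$.

For $n$ independent frames, the total variation distance is at most $\frac12\sqrt{(1+\chi^2)^n-1}$. This is at most $1/2$ when $n\le c\,\varepsilon^{-(2k+1)}$. The two error probabilities of any test then sum to at least $1/2$. End of proof.

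## Appendix C: Details about the conductance-based model

**Proposition 1.** Consider Eq. 1 with $g_{ll'}(v)=w_{ll'}-\bar g_{ll'}v$, and put $A_{ll'}=|w_{ll'}|+|\bar g_{ll'}|$. Suppose the following, with all constants bounded by $\Lambda_0$.

1. Each $f_l$ is a polynomial in the gates whose coefficients are affine in the voltage, as for Hodgkin–Huxley currents. Gates and outputs are as in (A2), and graded output functions are globally Lipschitz.
2. We have $\sum_{l'}A_{ll'}\le\Lambda_0$ for each $l$, and $\sum_lA_{ll'}^2\le\Lambda_0$ for each $l'$.
3. The smallest eigenvalue of $Q$ is at least $1/\Lambda_0$, every $Q_{ll}\le\Lambda_0$, and the stimuli are regular.
4. Every voltage satisfies $V_l(t)\prec1$ on the windows.

Then (A1)–(A4) hold for every ordered pair, with $\Lambda$ depending only on $\Lambda_0$.

Condition 4 is automatic if outputs lie in $[0,\Lambda_0]$, stimuli are bounded by $\Lambda_0$, all conductances are nonnegative, leak conductances are at least $1/\Lambda_0$, and every trial starts from voltages $\prec1$.

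**Proof.** Condition 3 gives (A1). Conditions 1–4 make every drift $\prec1$, so every voltage is regular. Every output is then regular, being Lipschitz either in the voltage or in time.

Products of regular processes are regular. So are their combinations with absolutely summable weights. This gives (A2) and (A4). For (A3),

$$
|Q_{ZZ}^{-1/2}c_t|^2\le\Lambda_0\sum_lA_{lj}^2(1+|V_l|)^2\prec1 .
$$

Under the final set of conditions, each voltage obeys $dV=(-a_tV+e_t)\,dt+dB$, with $a_t\ge1/\Lambda_0$ and $|e_t|\le C$. For even $p$, Itô's formula gives

$$
\frac d{dt}EV^p\le-\frac p{\Lambda_0}EV^p+Cp\,E|V|^{p-1}+Cp^2EV^{p-2}.
$$

The right side is negative once $\|V\|_p>C'\sqrt p$. Hence $\|V(t)\|_p\le\max(\|V(0)\|_p,\,C'\sqrt p)$ at all times. End of proof.
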